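\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\K}{\mathbb K}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\adj}{adj}

\title{Almost sure global convergence of pseudoinverse-free Gaussian Kaczmarz methods for generic equal-degree polynomial systems in real dimension at least three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The greedy block nonlinear Kaczmarz methods of Lv, Bao, Xing and Li replace the random vector of the Gaussian Kaczmarz step by a thresholded residual. We show that keeping the random vector, even as an arbitrarily small perturbation, gives global convergence without damping. Take a generic system of $n$ polynomials of a common degree $d\ge2$ in $n$ unknowns, either complex with $n\ge2$, or real with $n\ge3$ and having a real root. From every starting point the iterates converge almost surely and linearly to a root. Unless the start is a root, every root is the limit with positive probability. The bounds on $n$ are sharp for $d\ge7$, and for $d\ge3$ the unperturbed greedy methods fail on an open set of systems in every dimension. Over $\C$ with $n\ge2$, every residual tolerance is also met almost surely for nongeneric equal-degree systems, singular roots included, provided that there are no zeros at infinity and the iteration can leave the singular set of the Jacobian. The rate constants depend on the system and are not estimated.
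\end{abstract}

\section{Introduction}
We study the system of nonlinear equations
\begin{equation}\label{system}
f(x)=0,\qquad f:\K^n\to\K^m,\qquad \K\in\{\R,\C\},
\end{equation}
where $f$ is polynomial and no approximation of a root is known in advance.

For a linear system, the Kaczmarz method projects the iterate onto one equation at a time. Random \cite{SV} and greedy \cite{BW} choices of the equation give linear convergence, and averaging \cite{Necoara} uses a block of equations without a pseudoinverse. The Gaussian Kaczmarz method \cite{GR} projects onto a random linear combination of all equations. Its nonlinear form is
\begin{equation}\label{step}
x_{k+1}=x_k-\frac{\eta_k^*f(x_k)}{\|f'(x_k)^*\eta_k\|^2}\,f'(x_k)^*\eta_k,
\end{equation}
with $\eta_k$ standard Gaussian. This is a case of the sketched Newton--Raphson method, which Yuan, Lazaric and Gower \cite{SNR} analyse globally under star-convexity assumptions.

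Lv, Bao, Xing and Li \cite{LBXL} derive \eqref{step} and then take for $\eta_k$ the residual restricted to a greedy block. They prove linear convergence of the resulting NGABK and MRNABK methods when the Jacobian has full column rank and every $f_i$ satisfies the tangential cone condition. Cone conditions also underlie the earlier analyses \cite{NRK,ZL} and the recent ones \cite{DWZ,BLXL}. The componentwise condition is severe: it fails wherever a level set of some $f_i$ has nonzero mean curvature \cite{GC}. Moreover, a theorem that contracts the distance to one fixed root from every point cannot apply to a system with several roots.

Convergence from arbitrary starting points is a classical difficulty for Newton-type iterations. Newton's method has attracting cycles on an open set of cubics, which led Smale \cite{Smale} to ask for generally convergent iterations. McMullen \cite{McMullen} proved that no complex rational iteration is generally convergent in degree four or more. Shub and Smale \cite{SS} constructed one with complex conjugation and a step length computed from the system. In one variable, Sumi \cite{Sumi} obtained almost sure convergence by multiplying the Newton step by a random complex number. Huynh and Engquist \cite{HE} prove almost sure convergence of a randomized Newton method for minimization on a torus.

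In this paper we show that \eqref{step} is globally convergent as it stands, with no step length and no noise added to the iterate. The results hold both for Gaussian $\eta_k$ and for the greedy vectors of \cite{LBXL} with any Gaussian perturbation.
\begin{itemize}
\item For generic square systems of a common degree $d\ge2$ that have a root, the iteration converges almost surely and linearly from every point if $\dim_\R\K^n\ge3$ (Theorem~\ref{main}).
\item Over $\C$ with $n\ge2$, genericity can be replaced by two explicit conditions, (A1) and (A2) below. Every residual tolerance is then met almost surely, whatever the singularities of the roots. Convergence is linear if all roots are semiregular, a notion that allows the Jacobian to vanish (Theorem~\ref{complex}).
\item In $\R$, $\C$ and $\R^2$ there are open sets of systems and starting points on which no choice of the vectors $\eta_k$ succeeds. The unperturbed greedy methods fail on open sets in every dimension (Section~\ref{examples}).
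\end{itemize}

The difficulty is that for a square system the random step is degenerate. It lies on a sphere whose diameter is the Newton step, and such spheres can be trapped in a region without roots. We show that short steps let the iteration slide along the hyperplanes orthogonal to the Newton direction, so a trap requires an integral manifold of this field of hyperplanes. Over $\R$ we exclude these by counting dimensions. Over $\C$ we use a rigidity theorem for real hypersurfaces. The passage from controllability and a drift inequality to convergence follows a standard pattern for Markov chains \cite{MT}, and the sliding argument goes back to Bony \cite{Bony}.

Section~\ref{prelim} fixes notation and states the results that we quote. Section~\ref{methods} describes the methods, and Section~\ref{analysis} proves the convergence theorems. Section~\ref{examples} gives the counterexamples, and Section~\ref{conclusion} concludes.

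\section{Notations and preliminaries}\label{prelim}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $A^*$ for the conjugate transpose, $\adj A$ for the adjugate, $e_i$ for the coordinate vectors, and $a^\perp=\{y:a^*y=0\}$. The map $f$ has degree $d\ge1$, we assume $m\ge n$, and $Z$ is the set of roots of \eqref{system} in $\K^n$. When the point $x$ is clear, $J=f'(x)$.

Let $\mathcal P_d$ be the space of polynomial maps $\K^n\to\K^n$ of degree at most $d$. A property is \emph{generic} if it holds outside a semialgebraic subset of lower dimension. It then holds on an open dense set of full measure.

Growth at infinity is controlled by the following condition.
\begin{itemize}
\item[(A1)] The homogeneous part $h$ of degree $d$ of $f$ has no zero in $\K^n\setminus\{0\}$.
\end{itemize}
For a complex square system, (A1) says that all equations have degree $d$ and that there are no zeros at infinity.

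\begin{definition}
A root $z$ is \emph{semiregular of order $q$} if the lowest nonzero homogeneous part of $f(z+\cdot)$ has degree $q$ and vanishes only at the origin.
\end{definition}
Order one means that $f'(z)$ has full column rank, and then $z$ is called \emph{regular}. Squaring all equations turns a regular root into a semiregular root of order two with $f'(z)=0$. The singular Broyden problem in \cite{LBXL} is built by such a squaring.

\begin{lemma}[\cite{Bony,Brezis}]\label{bony}
Let $X$ be a locally Lipschitz vector field on an open set $U\subset\R^N$, and let $F\subset\R^N$ be closed. Suppose that $\dist(x+tX(x),F)=o(t)$ as $t\downarrow0$ for every $x\in F\cap U$. Then a forward trajectory of $X$ that starts in $F\cap U$ stays in $F$ as long as it stays in $U$.
\end{lemma}

\begin{lemma}[\cite{Nagano,Chow}]\label{orbit}
Take a family of real-analytic vector fields on an open set $U\subset\R^N$. Let $\mathcal L(x)$ be the real span at $x$ of these fields and all their iterated Lie brackets.
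\begin{enumerate}
\item[(i)] Through each point passes a real-analytic submanifold $M$, called a leaf, with $T_yM=\mathcal L(y)$ for all $y\in M$.
\item[(ii)] If $U$ is connected and $\mathcal L(x)=\R^N$ on $U$, then any two points of $U$ are joined in $U$ by finitely many pieces of trajectories, run forward or backward.
\end{enumerate}
\end{lemma}

\begin{lemma}[\cite{DT,Bolt}]\label{quadric}
Let $M=\{\phi=0\}$, $d\phi\ne0$, be a real-analytic real hypersurface in $\C^n$, $n\ge2$. Suppose that at every point of $M$
\[
\sum_{j,k}\frac{\partial^2\phi}{\partial x_j\partial x_k}s_js_k=0
\quad\text{whenever}\quad
\sum_j\frac{\partial\phi}{\partial x_j}s_j=0,
\]
where $\partial/\partial x_j$ is the complex derivative. Then, near each point where its Levi form is nonzero, $M$ lies in a Hermitian quadric
\[
x^*Ax+2\operatorname{Re}(b^*x)+c=0,\qquad A=A^*,\quad c\in\R,\quad (A,b)\ne(0,0).
\]
\end{lemma}

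\section{Pseudoinverse-free nonlinear Gaussian Kaczmarz methods}\label{methods}
Projecting $x$ onto the sketched Newton equation $\eta^*(f(x)+J(y-x))=0$ gives
\[
T(x,\eta)=x-\frac{\eta^*f(x)}{\|J^*\eta\|^2}J^*\eta .
\]
We put $T(x,\eta)=x$ if $J^*\eta=0$. The result does not depend on the length of $\eta$.

\begin{algorithm}\label{alg}
Given $x_0\in\K^n$, a number $\sigma>0$ and a Borel map $g:\K^n\to\K^m$ with $\|g\|\le1$, repeat for $k=0,1,\dots$:
\begin{enumerate}
\item Draw an independent standard Gaussian vector $\xi_k\in\K^m$.
\item Put $\eta_k=g(x_k)+\sigma\xi_k$.
\item Put $x_{k+1}=T(x_k,\eta_k)$.
\end{enumerate}
\end{algorithm}

The choice $g=0$ is the nonlinear Gaussian Kaczmarz method. For the greedy versions, let $g(x)$, for $x\notin Z$, be the normalization of $-\sum_{i\in\tau}f_i(x)e_i$, where $\tau$ is one of the blocks
\[
\Big\{i:|f_i|^2\ge\tfrac12\max_j|f_j|^2+\tfrac1{2m}\|f\|^2\Big\},
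\qquad
\Big\{i:|f_i|^2\ge\varrho\max_j|f_j|^2\Big\},
\]
with $0<\varrho\le1$. Setting $\sigma=0$ would give NGABK and MRNABK, respectively.

\begin{remark}\label{density}
Given $x_k$, the direction $\eta_k/\|\eta_k\|$ has a density with respect to the uniform distribution on the sphere. This density is positive and continuous in the direction and in the vector $g(x_k)$. It therefore lies in $[\Lambda^{-1},\Lambda]$ for a constant $\Lambda$ independent of $x_k$. We use nothing else about the distribution.
\end{remark}

Let $S(x)=\{T(x,\eta):J^*\eta\ne0\}$. A point is \emph{reachable} from $x$ if it is obtained from $x$ by finitely many, possibly zero, moves from a point $y$ to a point of $S(y)$. Let $\mathcal R(x)$ be the closure of the set of reachable points. Since $T$ is continuous where its denominator is nonzero,
\begin{equation}\label{invariant}
y\in\mathcal R(x)\quad\Longrightarrow\quad S(y)\subset\mathcal R(x).
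\end{equation}
We call $f$ \emph{accessible} if $\mathcal R(x)=\K^n$ for all $x\notin Z$. Our second condition concerns the open set
\[
\Omega=\big\{x\notin Z:\ \rank J=n,\ \rank[J,f(x)]=\min(m,n+1)\big\}.
\]
\begin{itemize}
\item[(A2)] From every $x\notin Z$, some point of $\Omega$ is reachable.
\end{itemize}
For a square system, (A2) only asks that the iteration can leave the set $\det J=0$. Some condition of this kind is necessary. For $f=(x_1^2-1,x_2^2-1)$, no step along a combination of the gradients leaves the line $x_1=0$, which contains no root.

\begin{lemma}\label{onestep}
Let $x\notin Z$ and $E=\range J^*\ne\{0\}$.
\begin{enumerate}
\item[(i)] If $f(x)\notin\range J$, then $S(x)=x+E$.
\item[(ii)] If $f(x)=-Jv$ with $v\in E$, then $S(x)=\{x+uu^*v:u\in E,\ \|u\|=1\}$. In particular, $S(x)-x$ spans $E$.
\item[(iii)] If $0\ne a\in J^*(f(x)^\perp)$, then $\dist(x+ta,S(x))=O(t^2)$ as $t\to0$ in $\R$.
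\end{enumerate}
\end{lemma}
\begin{proof}
Write $f=f(x)$. In case (i), the map $\eta\mapsto(J^*\eta,f^*\eta)$ is onto $E\times\K$. For $y\ne0$, the value $(y,-\|y\|^2)$ gives $T=x+y$, and the value $(y,0)$ gives $T=x$. For (ii), put $u=J^*\eta/\|J^*\eta\|$. For (iii), write $a=J^*\eta$ with $\eta^*f=0$. Then $\eta_t=\eta-t\|a\|^2f/\|f\|^2$ satisfies $T(x,\eta_t)=x+ta+O(t^2)$.
\end{proof}

If $m=n\ge2$ and $x\in\Omega$, then $v=-J^{-1}f(x)$ is the Newton step, and (ii) becomes
\begin{equation}\label{sphere}
S(x)=x+\{y:v^*y=\|y\|^2\}.
\end{equation}
Over $\R$ this is the sphere with diameter $[x,x+v]$. Over $\C$ it is the section of that sphere by a real hyperplane through $x$ and $x+v$, so it has real dimension $2n-2$.

\begin{definition}\label{global}
Algorithm~\ref{alg} is \emph{globally convergent} for $f$ if the following three statements hold. The constants $C<\infty$ and $\gamma\in(0,1)$ do not depend on $x_0$ or $k$.
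\begin{itemize}
\item[(G1)] For every $\varepsilon>0$ there are $C,\gamma$ such that, for all $x_0$,
\[
\mathbb P\big(\|f(x_j)\|\ge\varepsilon\text{ for all }j\le k\big)\le C\gamma^k\big(1+\|x_0\|^{1/2}\big).
\]
\item[(G2)] If $x_0\notin Z$, each semiregular root is the limit of $x_k$ with positive probability.
\item[(G3)] If all roots are semiregular, then for all $x_0$ the iterates converge almost surely to a root $x_\infty$, and there are $C,\gamma$ with
\begin{equation}\label{rate}
\E\|x_k-x_\infty\|^{1/2}\le C\gamma^k\dist(x_0,Z)^{1/2}.
\end{equation}
\end{itemize}
\end{definition}
We use the exponent $1/2$ because the steps can have heavy tails. By the Borel--Cantelli lemma, \eqref{rate} implies that $\|x_k-x_\infty\|$ decays geometrically almost surely.

\section{Convergence analysis}\label{analysis}
We first show that accessibility implies global convergence. Below, $x^+$ is the result of one step of Algorithm~\ref{alg} from $x$.

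Suppose that $J\ne0$, and let $a$ be a leading left singular vector of $J$. Then $\|J\||a^*\eta|\le\|J^*\eta\|\le\|J\|\|\eta\|$, and $|a^*\eta|^{-1/2}$ is integrable on the unit sphere. Remark~\ref{density} gives a constant $C_0$ such that, for every $b\in\K^m$,
\begin{equation}\label{moments}
\E\left(\frac{|\eta^*b|}{\|J^*\eta\|}\right)^{1/2}\le C_0\left(\frac{\|b\|}{\|J\|}\right)^{1/2},
\qquad
\E\frac{|\eta^*b|^2}{\|J^*\eta\|^2}\ge\frac{\|b\|^2}{\Lambda m\|J\|^2}.
\end{equation}

\begin{lemma}\label{contract}
Fix $z\in\K^n$. In each of the following cases there is $\beta<1$ such that $\E\|x^+-z\|^{1/2}\le\beta\|x-z\|^{1/2}$:
\begin{enumerate}
\item[(i)] for all $x$ near $z$, if $z$ is a semiregular root;
\item[(ii)] for all sufficiently large $\|x\|$, if (A1) holds;
\item[(iii)] for all $x$, if (A1) holds and $f(z+\cdot)$ is homogeneous.
\end{enumerate}
\end{lemma}
\begin{proof}
Roots are fixed by the iteration, so assume $e=x-z\ne0$. Let $q$ be the order of $z$ in case (i), and let $q=d$ otherwise. Put $b=f(x)-Je/q$.

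The dominant homogeneous part of $f(z+\cdot)$ has degree $q$ and no nontrivial zero. By Euler's identity, $\|Je\|$ is comparable to $\|e\|^q$ in the region considered, while $\|J\|=O(\|e\|^{q-1})$. Hence
\[
\|Je\|\ge\kappa\|J\|\|e\|,\qquad \|b\|\le\delta\|J\|\|e\|,
\]
with a fixed $\kappa>0$. Here $\delta\to0$ as $e\to0$ in case (i) and as $\|e\|\to\infty$ in case (ii), and $\delta=0$ in case (iii).

With $u=J^*\eta/\|J^*\eta\|$ we have
\[
x^+-z=\Big(e-\frac1q uu^*e\Big)-\frac{\eta^*b}{\|J^*\eta\|}u .
\]
The squared norm of the bracket is at most $\|e\|^2-|u^*e|^2/q$, and $u^*e=\eta^*Je/\|J^*\eta\|$. Using $(1-s)^{1/4}\le1-s/4$, the subadditivity of the square root and \eqref{moments}, we obtain
\[
\E\|x^+-z\|^{1/2}\le\Big(1-\frac{\kappa^2}{4q\Lambda m}+C_0\delta^{1/2}\Big)\|e\|^{1/2}.\qedhere
\]
\end{proof}

\begin{lemma}\label{hit}
Let $K$ be a compact set with $\mathcal R(x)=\K^n$ for all $x\in K$. For each event below there are $N\ge1$ and $\pi>0$ such that the event has probability at least $\pi$ for every $x_0\in K$.
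\begin{enumerate}
\item[(i)] The iterates enter a given nonempty open set $O$ within $N$ steps.
\item[(ii)] For a given semiregular root $z$ and radius $r>0$, we have $\|x_k-z\|<r$ for all $k\ge N$, and $x_k\to z$.
\end{enumerate}
\end{lemma}
\begin{proof}
For each $x\in K$, a finite sequence of unit vectors $\eta$ leads from $x$ into $O$ with nonzero denominators. By continuity, all nearby sequences lead into $O$ from all nearby points. Remark~\ref{density} bounds the probability of these sequences from below, and a finite cover of $K$ proves (i).

For (ii), decrease $r$ so that Lemma~\ref{contract}(i) applies when $\|x-z\|<r$. Suppose that $\|x_0-z\|<r/4$, and let $\tau$ be the first time with $\|x_\tau-z\|\ge r$. Stopped at $\tau$, the process $\|x_k-z\|^{1/2}$ is a supermartingale, so $\mathbb P(\tau<\infty)\le1/2$. Also $\E[\|x_k-z\|^{1/2};\tau>k]\le\beta^kr^{1/2}$ is summable, so $x_k\to z$ almost surely on $\{\tau=\infty\}$. Now apply (i) to the ball of radius $r/4$ about $z$ and use the strong Markov property.
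\end{proof}

\begin{lemma}\label{drift}
Let $P$ be the transition operator of a Markov chain, $V\ge0$ a finite Borel function and $K$ a Borel set. Suppose that $PV\le\beta V+b\mathbf 1_K$ with $\beta<1$, and that $V\ge v_0>0$ on $K$. Suppose also that, from each point of $K$, the chain avoids $K$ at all times $k\ge N$ with probability at least $\pi>0$. Then $P^kV\le C\gamma^kV$ for some $C<\infty$ and $\gamma<1$.
\end{lemma}
\begin{proof}
From a point of $K$, the number of visits to $K$ exceeds $jN$ with probability at most $(1-\pi)^j$, so its mean is at most $N/\pi$. By optional stopping, the chain started at $x$ visits $K$ with probability at most $V(x)/v_0$. Therefore $\sum_kP^k\mathbf 1_K\le NV/(\pi v_0)$.

Summing the inequalities $P^{k+1}V\le\beta P^kV+bP^k\mathbf 1_K$ shows that $G=\sum_{k\ge0}P^kV$ satisfies $V\le G\le CV$ for some $C>1$. Then $PG=G-V\le(1-1/C)G$, and so $P^kV\le C(1-1/C)^kV$.
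\end{proof}

\begin{theorem}\label{criterion}
If $f$ has a root, satisfies (A1) and is accessible, then Algorithm~\ref{alg} is globally convergent for $f$.
\end{theorem}
\begin{proof}
Accessibility implies $J\ne0$ outside $Z$. By \eqref{moments} with $b=f(x)$, the quantity $\E\|x^+-x\|^{1/2}$ is bounded on every compact set disjoint from $Z$.

For (G1), stop the chain when it enters $O=\{\|f\|<\varepsilon\}$. Put $V=0$ on $O$ and $V(x)=1+\|x\|^{1/2}$ elsewhere, and let $K=\{\|x\|\le R\}\setminus O$. For large $R$, Lemmas~\ref{contract}(ii) and \ref{hit}(i) give the hypotheses of Lemma~\ref{drift}. Since $V\ge1$ outside $O$, (G1) follows.

Statement (G2) is Lemma~\ref{hit}(ii) with $K=\{x_0\}$.

For (G3), note that semiregular roots are isolated and $Z$ is compact, so $Z$ is finite. Put
\[
V(x)=\dist(x,Z)^{1/2},\qquad K=\{x:r\le\dist(x,Z)\le R\},
\]
with $r$ small and $R$ large. For $x\notin K$, apply Lemma~\ref{contract} with $z$ a nearest root. It gives $\E V(x^+)\le\beta V(x)$ and $\E\|x^+-x\|^{1/2}\le2V(x)$. On $K$ both expectations are bounded. Lemmas~\ref{hit}(ii) and \ref{drift} now yield
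\[
\E V(x_k)\le C\gamma^kV(x_0),\qquad \E\|x_{k+1}-x_k\|^{1/2}\le C'\gamma^kV(x_0).
\]
Thus $\sum_k\|x_{k+1}-x_k\|^{1/2}$ is finite almost surely, and the iterates converge to a point of $Z$. Summing the second bound from $k$ onward gives \eqref{rate}.
\end{proof}

For overdetermined systems accessibility is easy, because a single step from $\Omega$ can land anywhere.

\begin{corollary}\label{over}
If $m>n$ and $f$ has a root and satisfies (A1) and (A2), then Algorithm~\ref{alg} is globally convergent for $f$.

In particular, let $p_1,\dots,p_l$ be nonzero polynomials of any degrees $d_i$. Suppose that they have a common root and that their leading forms have no common zero in $\K^n\setminus\{0\}$. Put $d=1+\max_id_i$. Then Algorithm~\ref{alg} is globally convergent for the system
\[
f=\big(p_i,\ x_jp_i,\ x_j^{d-d_i}p_i\big)_{i\le l,\ j\le n},
\]
which has the same roots.
\end{corollary}
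\begin{proof}
Lemma~\ref{onestep}(i) gives $S(x)=\K^n$ on $\Omega$, so Theorem~\ref{criterion} applies. In the second statement, the last group of equations gives (A1). If $p_i(x)\ne0$, the rows of $[J,f]$ belonging to $p_i,x_1p_i,\dots,x_np_i$ reduce to $(\nabla p_i^T,p_i)$ and $(p_ie_j^T,0)$, which are independent. Hence $\Omega=\K^n\setminus Z$.
\end{proof}

From now on $m=n\ge2$. Define
\[
w(x)=\adj(J)f(x),\qquad X_a(x)=\|w(x)\|^2a-(w(x)^*a)\,w(x)\quad(a\in\K^n).
\]
On $\Omega$, the vector $w$ is a nonzero multiple of the Newton step. The fields $X_a$ are polynomial in the real coordinates, and they span $w^\perp$ wherever $w\ne0$. Let $\mathcal L(x)$ be defined from this family as in Lemma~\ref{orbit}.

\begin{lemma}\label{slide}
Let $U$ be a connected open set on which $w\ne0$ and $\mathcal L=\K^n$. If $\mathcal R(x)$ meets $U$, then it contains $U$.
\end{lemma}
\begin{proof}
The identity $Jw=(\det J)f$ gives $J^*(f^\perp)\subset w^\perp$. Up to sign, the entries of $w$ are maximal minors of $[J,f]$, so this matrix has rank $n$ on $U$. Thus $J^*$ is injective on $f^\perp$, and $J^*(f^\perp)=w^\perp$ on $U$. By Lemma~\ref{onestep}(iii) and \eqref{invariant}, all the fields $\pm X_a$ satisfy the hypothesis of Lemma~\ref{bony} with $F=\mathcal R(x)$. Lemma~\ref{orbit}(ii) completes the proof.
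\end{proof}

\begin{theorem}\label{complex}
Let $\K=\C$ and $m=n\ge2$, and suppose that (A1) holds.
\begin{enumerate}
\item[(i)] If $f(x_0)\ne0$ and $\det f'(x_0)\ne0$, then each semiregular root is the limit of Algorithm~\ref{alg} with positive probability.
\item[(ii)] If (A2) also holds, then Algorithm~\ref{alg} is globally convergent for $f$.
\end{enumerate}
\end{theorem}
\begin{proof}
By (A1) and B\'ezout's theorem, $Z$ is finite and nonempty. The leading part $h$ has finite fibres, so $\det h'\not\equiv0$, and hence $\det f'\not\equiv0$. If $f(z+\cdot)$ is homogeneous for some $z$, then $Z=\{z\}$ and all assertions follow from Lemma~\ref{contract}(iii). Assume that there is no such $z$.

Let $v=-J^{-1}f$, which is holomorphic and nonzero on $\Omega$. Take a point of $\Omega$ with $\mathcal L\ne\C^n$, and let $M\subset\Omega$ be a small connected piece of its leaf. Since $TM\supset v^\perp$, the real dimension of $M$ is $2n-1$ or $2n-2$.

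\emph{Step 1: dimension $2n-1$ is impossible.} In this case $v^\perp$ is the complex tangent space of $M=\{\phi=0\}$. Hence $\partial\phi/\partial x_j=\lambda\bar v_j$ on $M$, for a nonvanishing function $\lambda$. For $s\in v^\perp$, the operator $D=\sum_ks_k\,\partial/\partial x_k$ is a complex combination of derivatives tangent to $M$, and $D\bar v_j=0$. Therefore
\[
\sum_{j,k}\frac{\partial^2\phi}{\partial x_j\partial x_k}s_js_k=(D\lambda)\sum_j\bar v_js_j=0 .
\]
The Levi form of $M$ is not identically zero. Otherwise all brackets of the $X_a$ would lie in $v^\perp$ along $M$, contrary to $\mathcal L=TM$. By Lemma~\ref{quadric}, an open piece of $M$ lies in a Hermitian quadric. On this piece $Ax+b$ is normal to $M$, so it is a complex multiple of $v$.

Thus $f'(x)(Ax+b)$ and $f(x)$ are linearly dependent on a real hypersurface. By the identity theorem they are dependent everywhere, so
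\[
f'(x)(Ax+b)=\mu(x)f(x)
\]
with $\mu$ holomorphic outside the finite set $Z$. Since $n\ge2$, the function $\mu$ extends to $\C^n$. It is bounded by (A1), hence constant. The constant is nonzero because $\det f'\not\equiv0$ and $(A,b)\ne(0,0)$. The terms of degree $d$ give
\[
h'(x)Ax=\mu h(x)=\frac\mu d\,h'(x)x,
\]
so $A=(\mu/d)I$. With $z=-A^{-1}b$ we obtain $f'(x)(x-z)=d\cdot f(x)$. This says that $f(z+\cdot)$ is homogeneous, which was excluded.

\emph{Step 2: the leaves of dimension $2n-2$ lie in finitely many complex hyperplanes.} Here $TM=v^\perp$, so $M$ is a complex hypersurface, locally $\{\psi=0\}$ with $\psi$ holomorphic and $\nabla\psi\ne0$. Its normal line is spanned both by $v$ and by $\overline{\nabla\psi}$. As a map from $M$ to projective space, this line is both holomorphic and antiholomorphic, so it is a constant line $\C\nu$. Hence $M$ is open in an affine hyperplane $H$ parallel to $\nu^\perp$. By the identity theorem, $f'(x)\nu$ and $f(x)$ are dependent on all of $H$.

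Suppose that $H$ contains no root. Then $f'(x)\nu=\mu(x)f(x)$ with $\mu$ entire on $H$, and (A1) gives $\mu\to0$ at infinity. So $\mu=0$ and $f'$ is singular on $H$, contrary to $M\subset\Omega$. Thus $H$ passes through one of the finitely many roots.

Next suppose that $\det h'(a)\ne0$ for some nonzero $a\in\nu^\perp$. For $x\in H$ we would have
\[
\frac{v(x+ta)}t\longrightarrow-h'(a)^{-1}h(a)=-\frac ad\qquad(t\to\infty),
\]
although $v(x+ta)\in\C\nu$. This is impossible, so the linear form $a\mapsto\nu^*a$ divides $\det h'$. There are therefore finitely many possible directions $\nu$, and finitely many hyperplanes $H_1,\dots,H_l$.

\emph{Step 3: conclusion.} The set $U=\Omega\setminus\bigcup_iH_i$ is the complement of a proper complex algebraic set, so it is connected and dense. By Steps 1 and 2, $\mathcal L=\C^n$ on $U$.

For $x\in\Omega$, the sphere \eqref{sphere} passes through $x$. Each of its nonempty open pieces has a real hyperplane as its affine hull, so none lies in an $H_i$. Hence $S(x)$ meets $U$, and Lemma~\ref{slide} gives $\mathcal R(x)=\C^n$. Lemma~\ref{hit}(ii) now proves (i). Under (A2) the system is accessible, and Theorem~\ref{criterion} proves (ii).
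\end{proof}

We turn to generic systems. Codimensions are counted over $\K$, so for $\K=\C$ real codimensions are divided by two. We use the following consequence of the fibre dimension formula for semialgebraic sets \cite{BCR}.
\begin{itemize}
\item[$(*)$] If $\mathcal S\subset\mathcal P_d$ is semialgebraic of codimension at least $k$, then for generic $f$ the set $\{x:f(x+\cdot)\in\mathcal S\}$ has codimension at least $k$ in $\K^n$. It is empty if $k>n$.
\end{itemize}
Indeed, translations are linear automorphisms of $\mathcal P_d$, so the set of pairs $(f,x)$ with $f(x+\cdot)\in\mathcal S$ has the same codimension as $\mathcal S$.

\begin{lemma}\label{generic}
Let $n\ge2$ and $d\ge2$. A generic $f\in\mathcal P_d$ satisfies (A1) and (A2), and all its roots are regular.
\end{lemma}
\begin{proof}
For a fixed direction $a$, the condition $h(a)=0$ has codimension $n$, while the directions form a space of dimension $n-1$. This gives (A1). The conditions $f(0)=0$ and $\det f'(0)=0$ together have codimension $n+1$, so $(*)$ gives the regularity of the roots.

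For (A2), write $J=f'(0)$. By $(*)$ it suffices to show that
\[
\mathcal S=\{f:\ f(0)\ne0,\ \det J=0,\ S(0)\cap\Omega=\emptyset\}
\]
has codimension at least $n+1$. The part with $J=0$ has codimension at least $n^2\ge n+1$. Suppose now that $\rank J=r=n-k$ with $r,k\ge1$.

\emph{Case 1: $f(0)\in\range J$.} The matrices $[J,f(0)]$ of rank $r$ have codimension $k(k+1)$. Fix such a matrix. It determines $S(0)$, and by Lemma~\ref{onestep}(ii) we can choose linearly independent $y_1,\dots,y_r\in S(0)$. If $f\in\mathcal S$, then either some $y_i$ is a root, or
\begin{equation}\label{dets}
\det f'(y_i)=0\qquad(i=1,\dots,r).
\end{equation}
The first alternative has codimension $n\ge r$ in the remaining coefficients.

For the second, choose linear forms $\ell_j$ with $\ell_j(y_i)=\delta_{ij}$, and add $\ell(x)x$ to $f$, where $\ell=\sum_jt_j\ell_j$. This leaves $[J,f(0)]$ unchanged. The $i$th determinant in \eqref{dets} becomes a polynomial in $t\in\K^r$ with leading form $\det(t_iI+y_i\ell)=2t_i^n$. These forms have no common nontrivial complex zero, so \eqref{dets} holds for only finitely many $t$. Thus \eqref{dets} has codimension at least $r$. The total codimension is at least $k(k+1)+r=n+k^2\ge n+1$.

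\emph{Case 2: $f(0)\notin\range J$.} Let $a$ be the first nonzero column of $J^*$. By Lemma~\ref{onestep}(i), $S(0)$ contains the line $\K a$. This line carries only finitely many roots, since $f(0)\ne0$. So $f\in\mathcal S$ forces the matrix polynomial $t\mapsto f'(ta)$ to lie in the cone $\Sigma$ of matrix polynomials of degree at most $d-1$ whose determinant vanishes identically.

We claim that $\Sigma$ has codimension at least $n+1$. It suffices to work over $\C$. Regard $\C[s]$ as a free module over $\C[t]$, where $t=s^n$, with basis $1,s,\dots,s^{n-1}$. Multiplication by a nonzero polynomial of degree at most $n$ is injective, and its matrix has degree at most one in $t$. This gives a linear space of dimension $n+1$ that meets $\Sigma$ only at zero. The projective dimension theorem proves the claim.

For fixed $J$, the coefficients of $t,\dots,t^{d-1}$ in $f'(ta)$ depend linearly and surjectively on the remaining coefficients of $f$. To see this, take coordinates with $a=e_1$ and use the monomials $x_1^{j-1}x_i$. Hence the systems with $f'(ta)\in\Sigma$ also have codimension at least $n+1$.
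\end{proof}

\begin{lemma}\label{twist}
Let $\K=\R$, $n\ge3$ and $d\ge2$. For generic $f\in\mathcal P_d$, the set $B=\{x:\mathcal L(x)\ne\R^n\}$ has codimension at least two.
\end{lemma}
\begin{proof}
The set $B$ is algebraic. It contains the zeros of $w$, because all the $X_a$ vanish there. Put $\theta=\sum_iw_i\,dx_i$ and $\omega=\theta\wedge d\theta$. If $0\in B$ and $w(0)\ne0$, then the leaf through $0$ is a hypersurface tangent to $\ker\theta$. The form $\omega$ vanishes at all points of this leaf near $0$, so
\begin{equation}\label{flat}
\omega(0)=0,\qquad \partial_a\omega(0)=0\quad\text{for all }a\in w(0)^\perp .
\end{equation}
By $(*)$, it suffices to show that each of the conditions $w(0)=0$ and \eqref{flat} has codimension at least two in $\mathcal P_d$.

Write $J=f'(0)$. If $w(0)=0$, then either $f(0)=0$, or $J$ has corank one and $f(0)\in\range J$, or $J$ has corank at least two. These cases have codimensions $n$, $2$ and $4$.

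For \eqref{flat} we use three quadratic systems of the form
\[
f=(x_1+p,\ x_2,\ 1+sx_3,\ x_4,\dots,x_n).
\]
All three have $w(0)=e_3$.
\begin{enumerate}
\item[(a)] For $s=0$ and $p=x_2x_3$, we have $w=e_3-x_2e_1$, so $\omega(0)\ne0$.
\item[(b)] For $s=1$ and $p=x_2x_3$, we have $w_1=x_1-x_2(1+x_3)$ and $w_i=f_i$ for $i\ge2$, so $\omega(0)\ne0$.
\item[(c)] For $s=1$ and $p=x_3^2$, we have $w_1=x_1-2x_3-x_3^2$ and $w_i=f_i$ for $i\ge2$. Then
\[
\omega=2(1+x_3)\Big(x_2\,dx_2+\sum_{i\ge4}x_i\,dx_i\Big)\wedge dx_1\wedge dx_3,
\]
so $\omega(0)=0$ and $\partial_{e_2}\omega(0)\ne0$.
\end{enumerate}
The polynomial $\det J$ is irreducible over $\C$. By (a), it does not divide all coefficients of $\omega(0)$. Hence the systems with $\det J=0$ and $\omega(0)=0$ have codimension at least two.

It remains to fix an invertible $J$ and a nonzero $f(0)$. Replacing $f(x)$ by $Af(\lambda Qx)$, with $A$ invertible, $\lambda>0$ and $Q$ orthogonal, replaces $\theta$ by a nonzero multiple of its pullback, and so preserves \eqref{flat}. We may therefore assume that $J=I$ and $f(0)=e_3$. Now $\omega(0)$ is an affine function of the remaining coefficients. By (b), its zero set is a proper affine subspace. By (c), the polynomial $\partial_{e_2}\omega(0)$ does not vanish identically on that subspace. Thus \eqref{flat} has codimension at least two here as well.
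\end{proof}

\begin{theorem}\label{main}
Let $d\ge2$, and let either $\K=\R$ and $n\ge3$, or $\K=\C$ and $n\ge2$. For generic $f\in\mathcal P_d$, the following holds whenever $f$ has a root in $\K^n$, which is automatic over $\C$.

For every $g$ and $\sigma>0$ there are $C<\infty$ and $\gamma<1$ such that, from every $x_0\in\K^n$, Algorithm~\ref{alg} converges almost surely to a root $x_\infty$, with
\[
\E\|x_k-x_\infty\|^{1/2}\le C\gamma^k\dist(x_0,Z)^{1/2}\qquad(k\ge0).
\]
If $x_0\notin Z$, then $\mathbb P(x_\infty=z)>0$ for every root $z$.
\end{theorem}
\begin{proof}
By Lemma~\ref{generic}, we may assume that (A1) and (A2) hold and that all roots are regular. Over $\C$, apply Theorem~\ref{complex}(ii).

Over $\R$, Lemma~\ref{twist} shows that $U=\R^n\setminus B$ is open, dense and connected, and $w\ne0$ on $U$. From any $x\notin Z$ we can reach some $y\in\Omega$. The sphere $S(y)$ has dimension $n-1$, so it is not contained in $B$. Lemma~\ref{slide} gives $\mathcal R(x)=\R^n$. Thus $f$ is accessible, and Theorem~\ref{criterion} applies.
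\end{proof}

\begin{remark}
Under the hypotheses of Theorem~\ref{main}, independent runs from one fixed point outside $Z$ almost surely find all roots. The theorem is not a complexity bound, however. Its constants come from a compactness argument and may be very poor. For random complex systems, homotopy methods have polynomial average cost \cite{Lairez}, and we make no comparable claim.
\end{remark}

\section{Examples}\label{examples}
The examples in this section are proved rather than computed. They show that Theorem~\ref{main} needs the Gaussian perturbation, the bounds on $n$ and, over $\R$, more than (A1) and (A2).

\begin{example}[The unperturbed greedy methods fail]\label{greedy}
Newton's map for $p(t)=t^3-2t+2$ exchanges $0$ and $1$ and has derivative zero at $0$. This classical example of an attracting cycle settles the case $n=1$ over either field, since \eqref{step} is then Newton's method for every $\eta_k\ne0$.

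For $n\ge2$, write $x=(t,y)$ with $y\in\K^{n-1}$, and put
\[
f_1=p(t)+\Big(1-\tfrac32t\Big)\sum_jy_j^2,\qquad (f_2,\dots,f_n)=y .
\]
This system has a regular real root. Near $(0,0)$ and $(1,0)$ the first residual dominates, so NGABK and MRNABK, for any fixed $\varrho>0$, both select only the first equation. Their common iteration map $\Phi$ is
\[
t^+=t-\frac{p(t)}{p'(t)}+O(\|y\|^2),\qquad
y^+=y-\frac{p(t)\,\overline{(2-3t)}}{|p'(t)|^2}\,\bar y+O(\|y\|^3).
\]
Its derivative in $y$ is $y\mapsto y-\bar y$ at $(0,0)$ and $y\mapsto y+\bar y$ at $(1,0)$. The composition of these two maps is zero, so $\Phi\circ\Phi$ fixes the origin and has derivative zero there.

Hence $\Phi\circ\Phi$ maps a small closed ball into its interior. This property, the selected block and the regular root all persist under small changes of the coefficients. For every $d\ge3$, both greedy methods therefore fail on an open set of solvable systems in $\mathcal P_d$ and an open set of starting points. When $\dim_\R\K^n\ge3$, Theorem~\ref{main} shows that any $\sigma>0$ removes the failure for almost all of these systems.
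\end{example}

\begin{example}[A real trap in every dimension]\label{radial}
The polynomial $G(r)=3r^5-10r^3+23r$ is another classical example for Newton's method, usually attributed to Barna. It satisfies $G'(r)=15(r^2-1)^2+8$, $G(1)=2G'(1)$ and $G''(1)=0$. Its Newton map therefore satisfies $N(r)=-1+O((r-1)^2)$ near $r=1$. On $\R^n$ put
\[
f_0(x)=(3\|x\|^4-10\|x\|^2+23)\,x .
\]
The Jacobian is positive definite everywhere, the origin is the only root, and (A1) and (A2) hold.

With $r=\|x\|$, the Newton step is $v=(N(r)/r-1)x$. For a unit vector $u$,
\[
\|x+uu^Tv\|^2=(1-t)r^2+tN(r)^2,\qquad t=\frac{(u^Tx)^2}{r^2}\in[0,1].
\]
So every sufficiently thin shell $|\|x\|^2-1|\le\delta$ is invariant under \eqref{step}, whatever vectors $\eta_k$ are used. Theorem~\ref{complex} is therefore false over $\R$.
\end{example}

\begin{example}[In the real plane a trap can be stable]\label{plane}
Identify $\R^2$ with $\C$, write $x=re^{i\varphi}$ and $s=r^2$, and set
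\[
p_0(s)=3s^2-10s+23,\qquad p_1(s)=(s-1)^3-3\delta^2(s-1).
\]
Then $f_\epsilon(x)=(p_0(s)+i\epsilon p_1(s))\,x$ is a real polynomial system, of degree seven for $\epsilon\ne0$, and $f_0$ is the system of Example~\ref{radial}.

Let $W=p_1'p_0-p_1p_0'$. As $\delta\to0$, the polynomial $\delta^{-2}W(1+\delta t)$ tends to $48(t^2-1)$. Hence $W$ has simple zeros $s_1=1-\delta+O(\delta^2)$ and $s_2=1+\delta+O(\delta^2)$. Since $N(r)^2=1+O(\delta^2)$ between them, we can fix $\delta>0$ and $c>0$ such that
\begin{equation}\label{margin}
s_1+2c\le N(r)^2\le s_2-2c\quad\text{for $r^2$ in a neighbourhood of }[s_1,s_2].
\end{equation}

Put $p=p_0+i\epsilon p_1$ and $\psi=1+2sp'/p$. The polar components $(\dot r,\dot\varphi)$ of the Newton step satisfy $\psi\dot r/r+i\dot\varphi=-1$. For small $\epsilon$, the curves orthogonal to the Newton step near the annulus therefore solve
\[
\frac{dr}{d\varphi}=r\operatorname{Im}\psi=\frac{2\epsilon r^3W(r^2)}{|p(r^2)|^2}.
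\]
For $\epsilon\ne0$, the circles $s=s_1$ and $s=s_2$ are hyperbolic periodic solutions. Consequently every system $f\in\mathcal P_d$, $d\ge7$, that is close to $f_\epsilon$ has closed curves $\Gamma_1,\Gamma_2$ orthogonal to its own Newton step $v$. They tend to the two circles in $C^2$ as $f\to f_\epsilon$.

We show that the closed annulus between $\Gamma_1$ and $\Gamma_2$ is invariant. Below, $o(1)$ denotes terms that become uniformly small when we first take $\epsilon$ small and then take $f$ close to $f_\epsilon$. Using fixed cutoffs near the two circles, choose a function $\phi$ with $\phi=s_i$ on $\Gamma_i$ and $\phi-\|x\|^2=o(1)$ in $C^2(\R^2)$. The annulus is $\{s_1\le\phi\le s_2\}$. On it put
\[
\Delta(x)=\min\{\phi(x)-s_1,\ s_2-\phi(x)\},\qquad \nabla\phi=\alpha v+\zeta\,iv,
\]
where $\alpha$ and $\zeta$ are real functions. The function $\zeta$ is $o(1)$ in $C^1$ and vanishes on both curves. Integration along radial segments gives $|\zeta|\le o(1)\Delta$.

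By \eqref{sphere}, a step $y$ satisfies $v^Ty=\|y\|^2=t\|v\|^2$ for some $t\in[0,1]$. Comparison with $f_0$ gives $(1+\alpha)\|v\|^2=N(r)^2-\phi(x)+o(1)$. Taylor's formula now yields
\[
\phi(x+y)=(1-t)\phi(x)+t\big(N(r)^2+o(1)\big)+o(1)\Delta(x).
\]
By \eqref{margin}, both $\phi(x+y)-s_1$ and $s_2-\phi(x+y)$ are at least
\[
(1-t)\Delta(x)+tc-o(1)\Delta(x).
\]
This is nonnegative: the first term absorbs the error if $t\le1/2$, and the second does so if $t\ge1/2$.

The annulus contains no root, while $f$ has a regular root near the origin. So for $d\ge7$ there is an open set of solvable planar systems on which no method of the form \eqref{step}, random or greedy, approaches a root from any point of an annulus.
\end{example}

\section{Conclusion}\label{conclusion}
For generic solvable square polynomial systems of a common degree $d\ge2$, the nonlinear Gaussian Kaczmarz method converges almost surely and linearly from every starting point when the real dimension is at least three. For $d\ge7$ this fails in each smaller dimension. The greedy methods of \cite{LBXL} lack the property for $d\ge3$, and in real dimension at least three any Gaussian perturbation of their weight vector restores it.

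Several questions remain. We have not estimated the rate constants, and at roots that are not semiregular we prove only that every residual tolerance is met. Systems of unequal degrees that violate (A1) are covered only after the enlargement in Corollary~\ref{over}, and we do not analyse the method on underdetermined systems.

\end{document}
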